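# Critical Points of Every Index in High-Dimensional Empirical Risk Landscapes: exact complexity, and its failure to be typical in phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the critical points of the empirical risk of a Gaussian single-index model on the sphere, when $n/d\to\alpha>1$. Maillard, Bonnaire and Biroli gave scalar formulas, at a physics level of rigor, for the annealed complexity of all critical points and of those with sub-extensive index. We prove matching upper and lower bounds at every value of the index fraction, with no hypothesis on the Hessian, for a class of unbounded losses that includes phase retrieval. The answer is a supremum over three real parameters of a convex minimization over seven. At vanishing index fraction we confirm the earlier formula over measures for subquadratic losses, and show that it fails for some polynomial losses. For phase retrieval we then prove that a positive annealed complexity of critical points is never typical: with high probability, the count is exponentially smaller than its mean.

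## 1 Introduction

The Kac–Rice formula expresses the mean number of critical points of a random function through a random determinant. For isotropic Gaussian landscapes, it gives the complexity as a function of both the energy and the fraction of descending directions [BD07, AB13]. An empirical risk is not a Gaussian field, and much less is known. The total complexity has been obtained only under an unproved assumption on the small eigenvalues of the Hessian [MBB20]. The unconditional results are upper bounds on the number of minima [AMS25, MS26].

Our starting point is [MBB26], where these formulas are reduced to scalar problems and explored numerically for phase retrieval. That work leaves three things open: a proof of the formulas, a sup–inf form for the total complexity, and the equality of annealed and quenched complexities. We address all three, and resolve the count according to the index.

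### 1.1 The setting: single-index models and phase retrieval

Let $x_1,\dots,x_n$ be i.i.d. $\mathcal N(0,\mathrm I_d)$, let $\theta^\star\in\mathcal S^{d-1}$, and let $n/d\to\alpha>1$. We study
$$\hat R(\theta)=\frac1n\sum_{i=1}^n\ell(x_i\cdot\theta,\,x_i\cdot\theta^\star),\qquad\theta\in\mathcal S^{d-1}.$$
Write $u=(y,y^\star)$, $\ell'=\partial_1\ell$ and $F=\partial_1^2\ell$. We assume throughout:

- **(H1)** $\ell$ is real-analytic on $\mathbb R^2$, $F\not\equiv0$, and $\ell',F$ grow at most polynomially.
- **(H2)** For some $\beta>0$, $|\ell'|^{-\beta}$ is integrable under $\mathcal N(0,\mathrm I_2)$.
- **(H3)** There is $M$ such that, for all real $y^\star,k_0,k_1$, the line splits into at most $M$ intervals on each of which $y\mapsto(k_0+k_1y)\ell'(y,y^\star)$ is monotone.

By o-minimality [Wil96], (H3) holds for any loss built from arithmetic operations, $\exp$ and $\log$. Nonzero polynomials have finite Gaussian moments of small negative order [CW01]. The assumptions thus cover polynomial losses with $F\not\equiv0$, the logistic loss $\log(1+e^{-yy^\star})$, the loss $(\tanh y-\tanh y^\star)^2$, and the phase retrieval loss
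$$\ell_a(y,y^\star)=\frac{(y^2-y^{\star2})^2}{a+y^{\star2}},\qquad a>0 .$$

### 1.2 Summary of contributions

**Exact complexity at every index fraction –** Theorem 1 gives the growth rate of the mean number of critical points with prescribed overlap, energy and index fraction. The formula for the total complexity follows unconditionally.

**One scalar principle –** Theorem 2 writes this rate as a finite-dimensional sup–inf. It replaces the heuristic extremization of [MBB26] for the total complexity, and needs no rule for choosing among stationary points.

**Sub-extensive index –** Proposition 3 shows when the formula of [MBB26] for these saddles holds, and gives a counterexample in general.

**The mean is not typical –** Theorem 4 proves, for all $a>0$ and $\alpha>1$, that the quenched total complexity of $\ell_a$ is strictly below the annealed one whenever the latter is positive.

### 1.3 Related works

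The functional $\Phi$ below, the conditioning on the labels and the closed form of the log-determinant are due to Maillard, Ben Arous and Biroli [MBB20]. Their theorem requires a technical assumption, as does its extension to correlated data [TM25]. Asgari, Montanari and Saeed [AMS25] bound the mean number of minima from above, for losses with Lipschitz derivatives and on a set of well-behaved points. They do not prove a lower bound. Freezing the Stieltjes transform to make the problem linear in the law of the labels is an idea of [MBB26] and of Montanari and Saeed [MS26], for a real transform. We extend it to complex values. The substitution $y\mapsto y+s\ell'$ in Appendix B inverts the proximal map of [MS26].

Lower bounds on random determinants usually rely on Wegner-type estimates [BBM22], which we replace by a Wiener chaos argument. The concentration step follows [GZ00], and the barycenter argument of Lemma 7 adapts [Csi84]. Finally, [MBB20] predicted from a replica computation that annealed and quenched complexities generally differ. We know of no earlier proof for phase retrieval.

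### 1.4 Organization of the paper

Section 2 states the general results and Section 3 treats phase retrieval. Section 4 discusses limitations. The proofs are in Appendices A and B.

### 1.5 Notations

- $\nu[f]=\int f\,d\nu$, and $H(\nu|\mu)$ is the relative entropy.
- $\mu_q$ is the centered Gaussian law on $\mathbb R^2$ with unit variances and correlation $q$, and $\bar q=\sqrt{1-q^2}$.
- $\mathrm i(\cdot)$ is the number of negative eigenvalues, and $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values.
- $\mathbb H=\{s\in\mathbb C\setminus\{0\}:\operatorname{Im}s\ge0\}$. Logarithms are principal for $\operatorname{Im}s>0$ and are extended to real $s$ by continuity from above.
- For $I\subseteq[0,1]$, $I^\circ$ and $I^\varepsilon$ are its interior and its open $\varepsilon$-neighborhood in $[0,1]$.
- $c,C$ are positive constants independent of $d$.

## 2 Landscape analysis via the Kac–Rice approach

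### 2.1 Setting and objectives

In the whole paper, $Q$ is a nonempty open interval whose closure lies in $(-1,1)$. Let $\psi_q(u)\in\mathbb R^k$ be continuous in $(q,u)$. Unless we say otherwise, $\psi=\ell$. With $q=\theta\cdot\theta^\star$ and $u_i=(x_i\cdot\theta,x_i\cdot\theta^\star)$, set
$$N(Q,B,I)=\#\Big\{\theta:\ \operatorname{grad}\hat R(\theta)=0,\ q\in Q,\ \tfrac1n\textstyle\sum_i\psi_q(u_i)\in B,\ \tfrac1d\,\mathrm i(\operatorname{Hess}\hat R(\theta))\in I\Big\}.$$
We want the limit of $d^{-1}\log\mathbb EN(Q,B,I)$. As in [MBB26], define
$$b_q(u)=\frac{y^\star-qy}{\bar q},\qquad c_q=b_q\ell',\qquad A=\ell'^2,\qquad t=y\ell'.$$

Let $\chi$ be a law on $\mathbb R$. Let $\mu_\alpha[\chi]$ be the limiting spectral law of $Z^\top DZ/n$, where $Z\in\mathbb R^{n\times d}$ is standard Gaussian and $D$ is diagonal with limiting spectral law $\chi$. Put
$$\kappa_\alpha(\chi,\tau)=\int\log|w-\tau|\,\mu_\alpha[\chi](dw),\qquad\iota_\alpha(\chi,\tau)=\mu_\alpha[\chi]\big((-\infty,\tau)\big).$$
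For a law $\nu$ on $\mathbb R^2$, let $\chi_\nu$ be the law of $F$ under $\nu$. We write $\kappa(\nu)$ and $\iota(\nu)$ for the values of these two functions at $(\chi_\nu,\nu[t])$.

### 2.2 Sketch of the derivation

Given the labels, the Hessian is a shifted sample covariance matrix with signed weights. Three points separate the formal computation from a proof.

**Small eigenvalues –** We expose all but $\varepsilon d$ columns of the data. The determinant is a polynomial of degree at most $2\varepsilon d$ in the remaining ones. Its top Wiener chaos is insensitive to the $\varepsilon d$ smallest singular values, and hypercontractivity compares its $L^1$ and $L^2$ norms at a cost $e^{O(\varepsilon d)}$.

**The gradient along the signal –** This component depends only on the labels, and produces a Dirac constraint. The constraint is linear in $q$, which gives the lower bound. In the upper bound, its singularities are cancelled by one column of the Hessian.

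**Unbounded losses –** A few samples may carry a finite part of $\nu[A]$ or $\nu[t]$, so Varadhan's lemma does not apply. We use instead the barycenter of the Kac–Rice measure as a test law.

### 2.3 Main theoretical results

#### 2.3.1 A supremum over probability measures

Let $\mathcal M_q$ be the set of laws $\nu$ on $\mathbb R^2$ with $H(\nu|\mu_q)<\infty$, $\nu[A]<\infty$ and $\nu[c_q]=0$. Define
$$\Phi(q,\nu)=\frac{1+\log\alpha}2+\frac12\log\frac{1-q^2}{\nu[A]}+\kappa(\nu)-\alpha H(\nu|\mu_q),$$
$$S(Q,B,I)=\sup\big\{\Phi(q,\nu):\ q\in Q,\ \nu\in\mathcal M_q,\ \psi_q\in L^1(\nu),\ \nu[\psi_q]\in B,\ \iota(\nu)\in I\big\}.$$

**Theorem 1.** *For every open convex $B\subseteq\mathbb R^k$ and every Borel $I\subseteq[0,1]$,*
$$S(Q,B,I^\circ)\le\liminf_{d\to\infty}\frac{\log\mathbb EN(Q,B,I)}d\le\limsup_{d\to\infty}\frac{\log\mathbb EN(Q,B,I)}d\le\lim_{\varepsilon\downarrow0}S(Q,B,I^\varepsilon)<\infty .$$

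For $I=[0,1]$ the two bounds agree. Thus the total complexity exists, and
$$\Sigma_{\rm tot}(Q,B)=S(Q,B,[0,1]).$$
For any $I$, monotonicity shows that $d^{-1}\log\mathbb EN(Q,B,I^\varepsilon)\to S(Q,B,I^\varepsilon)$ for all but countably many $\varepsilon>0$.

#### 2.3.2 A formula involving only scalar parameters

For $s\in\mathbb H$ let
$$h_s=\frac{sF}{1+sF},\qquad L_s=\log(1+sF)-s\,t .$$
Given $(q,e,\iota)$, $\mathsf A>0$ and $s$, take multipliers $\lambda_c,\lambda_e,\lambda_A,\lambda_\iota\in\mathbb R$, $\lambda_t\in\mathbb C$, $\lambda_h\ge0$, and set
$$\begin{aligned}\Lambda={}&\lambda_cc_q+\lambda_e(\ell-e)+\lambda_A(A-\mathsf A)+\operatorname{Re}\Big[\lambda_t\Big(h_s-st-\frac1\alpha\Big)\Big]\\&+\lambda_h\Big(|h_s|^2-\frac1\alpha\Big)+\lambda_\iota\Big(\operatorname{Im}L_s-\frac{\arg s-\pi\iota}\alpha\Big).\end{aligned}$$
Define
$$\Sigma(q,e,\iota)=\sup_{\mathsf A>0,\ s\in\mathbb H}\Big\{\frac12\log\frac{1-q^2}{\alpha|s|^2\mathsf A}-\frac12+\alpha\inf_\lambda\log\int_{1+sF\ne0}\exp(\operatorname{Re}L_s-\Lambda)\,d\mu_q\Big\}.\tag{1}$$

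**Theorem 2.** *Let $\psi=\ell$. If $B\subseteq\mathbb R$ is an open interval and $I$ is open in $[0,1]$, then*
$$S(Q,B,I)=\sup_{Q\times B\times I}\Sigma .$$
*Moreover, $\Sigma_{\rm tot}(Q,B)$ is the supremum over $Q\times B$ of (1) with $\lambda_\iota$ set to $0$.*

The inner problem is convex. The number $\alpha s$ is the Stieltjes transform of the Hessian at $0$, denoted $g$ in [MBB26].

#### 2.3.3 Saddles of sub-extensive index

By Theorems 1 and 2, the complexity of saddles of index $o(d)$ is
$$\Sigma_{\rm fin}(Q,B)=\lim_{\varepsilon\downarrow0}S(Q,B,[0,\varepsilon))=\lim_{\varepsilon\downarrow0}\ \sup_{Q\times B\times[0,\varepsilon)}\Sigma .$$
The formula of [MBB26] is $S(Q,B,\{0\})$.

**Proposition 3.** *(a) If $|\ell|+A=o(|u|^2)$ at infinity, then $S(Q,B,\{0\})\le\Sigma_{\rm fin}(Q,B)\le S(\overline Q,\overline B,\{0\})$.*

*(b) For $\ell=\frac12y^{\star2}(\alpha^{-1}-y^2)$, $Q=(-\frac45,\frac45)$ and $B=(1,\infty)$, one has $S(\overline Q,\overline B,\{0\})=-\infty<\Sigma_{\rm fin}(Q,B)$.*

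In (b), one very large label shifts the energy while creating a single descending direction.

## 3 Probing the theory: typical landscapes of phase retrieval

Let $N(Q)$ be the number of all critical points with overlap in $Q$, and $\Sigma_{\rm tot}(Q)$ its annealed complexity.

**Theorem 4.** *Let $\ell=\ell_a$, with any $a>0$ and $\alpha>1$.*

*(a) If $\Sigma_{\rm tot}(Q)>0$, there is $c>0$ such that $N(Q)\le e^{-cd}\,\mathbb EN(Q)$ with probability tending to one. Moreover,*
$$\limsup_{d\to\infty}\frac1d\,\mathbb E\log(1+N(Q))<\Sigma_{\rm tot}(Q).$$

*(b) If $0\in Q$, then $\Sigma_{\rm tot}(Q)>0$.*

**The mechanism –** The teacher labels do not depend on $\theta$, so on a typical sample their empirical law is close to Gaussian at every critical point. The annealed computation is free to tilt this law. We show that an optimizer of positive complexity always does so, by continuing its $y^\star$-marginal to complex arguments.

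## 4 Conclusion

For the losses considered here, the mean number of critical points is determined at every index fraction by the single principle (1). For phase retrieval, the mean total count is dominated by rare samples whenever it grows exponentially.

**Limitations –** We resolve the index at scale $d$, so local minima are not separated from other saddles of sub-extensive index. The overlap is kept away from $\pm1$. Theorem 4 neither quantifies the gap nor computes the quenched complexity. We make no claim about uniqueness of the optimizer in (1).

## A The Kac–Rice formula: proofs

We take $\beta\le1$ small enough that (H2) holds and $|F|^\beta\le C(1+|u|^2)$. By analyticity, $F$, $\ell'$ and $c_q$ vanish only on null sets. We often use the following standard facts. A sequence of laws with bounded $H(\cdot|\mu_q)$ has bounded second moments, its weak limit points are absolutely continuous, and $H$ is lower semicontinuous along it.

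### A.1 Reminders on the Marchenko–Pastur equation

Here $h_s(f)=sf/(1+sf)$, with $|h_s|=\infty$ where $1+sf=0$. By [SB95], if the spectral law of $D$ converges weakly to $\chi$, that of $Z^\top DZ/n$ converges almost surely to $\mu_\alpha[\chi]$. Its Stieltjes transform $\int(w-z)^{-1}\mu_\alpha[\chi](dw)=\alpha s(z)$ satisfies, for $\operatorname{Im}z>0$,
$$\alpha\chi[h_{s(z)}]=1+\alpha s(z)z,\qquad\alpha\chi[|h_{s(z)}|^2]<1.\tag{2}$$
The inequality follows by dividing the equation by $\alpha s(z)$ and taking imaginary parts. A diagonal argument shows that $\mu_\alpha[\chi]$ is weakly continuous in $(\alpha,\chi)$. The bound
$$\sigma_j(Y^\top DY)\le\|Y\|^2\sigma_j(D)\tag{3}$$
shows that its $\beta$-th moment is at most $C\chi[|f|^\beta]$.

**Lemma 1.** *Let $\alpha_j\to\alpha>1$, $\tau_j\to\tau$, and $\chi_j\to\chi$ weakly with bounded $\beta$-th moments. Then $\limsup\kappa_{\alpha_j}(\chi_j,\tau_j)\le\kappa_\alpha(\chi,\tau)$. If $\tau\ne0$ or $\chi(\{0\})=0$, then $\kappa_\alpha(\chi,\tau)$ is finite, and both $\kappa$ and $\iota$ converge to their values at the limit.*

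*Proof.* The first claim follows from weak convergence and the moment bound. For the second, it suffices to bound the densities of $\mu_{\alpha_j}[\chi_j]$ uniformly near $\tau$. By (2) and Cauchy–Schwarz, $|\alpha s(z)|\le(1+\sqrt\alpha)/|z|$, which handles $\tau\neq0$.

If $\chi(\{0\})=0$, choose $\delta>0$ with $\alpha_j\chi_j(|f|>\delta)>1+\delta$ for large $j$. As $|s|\to\infty$, $h_s\to1$ uniformly on $\{|f|>\delta\}$. So the inequality in (2) bounds $s(z)$ uniformly in $z$ and $j$. ∎

**Lemma 2.** *Let $\chi[|f|^\beta]<\infty$, $\chi(\{0\})=0$ and $\tau\in\mathbb R$. The system*
$$\alpha\chi[h_s]=1+\alpha s\tau,\qquad\alpha\chi[|h_s|^2]\le1\tag{4}$$
*has exactly one solution in $\mathbb H$, namely $s=\lim_{z\to\tau}s(z)$. Moreover,*
$$\kappa_\alpha(\chi,\tau)-i\pi\iota_\alpha(\chi,\tau)=-\log(\alpha s)-1-\alpha s\tau+\alpha\chi[\log(1+sf)].\tag{5}$$

*Proof.* We saw that $s(z)$ is bounded. The functions $h_{s(z)}$ are bounded in $L^2(\chi)$, hence uniformly integrable. So every limit point as $z\to\tau$ solves (4), and in particular is nonzero.

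Suppose $s_1\ne s_2$ both solve (4). Dividing the equations by $s_1,s_2$ and subtracting gives $\alpha\chi[h_{s_1}h_{s_2}]=1$. Equality in Cauchy–Schwarz forces $h_{s_1}=\overline{h_{s_2}}$ almost everywhere. Then $s_1=\bar s_2$, which is impossible for distinct points of $\mathbb H$.

For $\operatorname{Im}z>0$, compare $\int\log(w-z)\,d\mu_\alpha[\chi]$ with the right side of (5) evaluated at $(s(z),z)$. The latter expression is stationary in $s$ by (2), so both have derivative $-\alpha s(z)$. Both equal $\log(-z)+o(1)$ as $z\to i\infty$, hence they coincide. Now let $z\to\tau$. The logarithms are uniformly integrable, since $(1+sf)^{-1}=1-h_s$ is bounded in $L^2(\chi)$. ∎

Write $s(\nu)$ for the solution at $(\chi_\nu,\nu[t])$. With $s=s(\nu)$, (5) gives
$$\Phi(q,\nu)=\frac12\log\frac{\bar q^2}{\alpha|s|^2\nu[A]}-\frac12+\alpha\big(\nu[\operatorname{Re}L_s]-H(\nu|\mu_q)\big),\qquad\alpha\nu[\operatorname{Im}L_s]=\arg s-\pi\iota(\nu).\tag{6}$$

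### A.2 The formula in finite dimension

For a smooth map $\Psi$, $\delta(\Psi)$ denotes surface measure on the regular part of $\{\Psi=0\}$, divided by the Jacobian of $\Psi$. By the coarea formula, it can be integrated first over any group of variables in which $\Psi$ is a submersion.

For $U=(u_i)_{i\le n}$ with empirical law $\hat\nu$, put $r=\hat\nu[A]^{1/2}$ and $m_2=\hat\nu[|u|^2]$. Let $E\subset\mathbb R^n$ be the orthogonal complement of $(\ell'(u_i))_i$. Let $Y\in\mathbb R^{n\times(d-1)}$ have first column $b=(b_q(u_i))_i$, and let its other columns be independent standard Gaussian vectors of $E$. Set
$$\mathcal H=\tfrac1nY^\top\operatorname{diag}(F(u_i))\,Y-\hat\nu[t]\,\mathrm I_{d-1}.$$
Note that $b\in E$ exactly when $\hat\nu[c_q]=0$.

**Lemma 3.** *For $n>d$ and Borel sets $B,I$,*
$$\mathbb EN(Q,B,I)=\int_Q\omega_d(q)\,dq\int\mu_q^{\otimes n}(dU)\,\delta(\hat\nu[c_q])\,\mathbf 1_{\hat\nu[\psi_q]\in B}\;r^{2-d}\,\mathbb E\big[|\det\mathcal H|\,\mathbf 1_{\mathrm i(\mathcal H)/d\in I}\big],\tag{7}$$
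*where $d^{-1}\log\omega_d(q)\to\frac12(1+\log\alpha+\log\bar q^2)$ uniformly on $Q$.*

*Proof.* Fix $\theta$ with $|q|<1$. Take an orthonormal tangent frame whose first vector is along the projection of $\theta^\star$. The data $X$ then split into $U\sim\mu_q^{\otimes n}$ and an independent standard Gaussian $Z\in\mathbb R^{n\times(d-2)}$. The gradient is $(\hat\nu[c_q],\,Z^\top\ell'(U)/n)$.

This is a submersion in $X$, unless $\ell'(u_i)=0$ for all $i$ or $\nabla c_q(u_i)=0$ for all $i$. The function $c_q$ is nonconstant, since it vanishes on a line but not identically. The exceptional pairs $(\theta,X)$ therefore form an analytic set of dimension at most $nd+(d-1)-n<nd$, whose projection on $X$ is null.

The remaining critical pairs form a manifold of dimension $nd$. The area formula for its projection on $X$ expresses $\mathbb EN$ as an integral of $|\det\operatorname{Hess}\hat R|\,\delta(\operatorname{grad}\hat R)$. Integrating over $Z$ conditions its columns to lie in $E$, and produces the factor $(2\pi r^2/n)^{-(d-2)/2}$. Integrating over $\theta$ at fixed $q$ gives (7), with $\omega_d=|\mathcal S^{d-2}|\,\bar q^{\,d-3}(n/2\pi)^{(d-2)/2}$. ∎

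**Lemma 4.** *One has $\mathbb EN(Q)\le C^d$. For every $K$ there is $L$ such that $\{m_2\ge L\}\cup\{r\le1/L\}$ contributes at most $e^{-Kd}$ to (7), for large $d$.*

*Proof.* Let $\gamma_i=\partial_yc_q(u_i)=F(u_i)b_i-q\ell'(u_i)/\bar q$. The columns of $Y$ lie in $E$, so $\mathcal He_1=Y^\top\gamma/n-\hat\nu[t]e_1$. Hence
$$\|\mathcal He_1\|\le(1+\|Y\|)J,\qquad J=|\hat\nu[t]|+\tfrac1n\textstyle\sum_i|\gamma_i| .$$
By (3) and $|\hat\nu[t]|\le r\sqrt{m_2}$, for every $\lambda>0$ and $k\le d-1$,
$$\prod_{j\le k}\sigma_j(\mathcal H/r)\le\Big(\sqrt{m_2}+\frac{\|Y\|^2}{\lambda n}\Big)^k\prod_{i\le n}\Big(1+\frac{\lambda|F(u_i)|}r\Big).\tag{8}$$
Also $|\det\mathcal H|\le\|\mathcal He_1\|\prod_{j\le d-2}\sigma_j(\mathcal H)$. Using the Gaussian tail of $\|Y\|$, we get for $\lambda\le1$
$$r^{2-d}\,\mathbb E|\det\mathcal H|\le J\,\big(C(1+m_2)/\lambda\big)^d\prod_i\big(1+\lambda|F(u_i)|/r\big).$$

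Let $r_j=2^{-j}$. Split the domain into the regions $\{r\ge1\}$, for $j=0$, and $\{r_j\le r<2r_j\}$, for $j\ge1$. On region $j$ take $\lambda=r_j^\beta$, and put
$$w_j(u)=\big(1+\lambda|F|/r_j\big)\,e^{-\ell'^2/r_j^2}\,e^{-c|u|^2},$$
with the middle factor omitted when $j=0$. For small $c$, the integrand of (7) with respect to $\delta(\hat\nu[c_q])\,dU\,dq$ is at most $C^n\lambda^{-d}e^{-cnm_2}J\prod_iw_j(u_i)$.

After decreasing $\beta$, (H2) and Hölder's inequality give $\int|\ell'|^{-\beta}e^{-c|u|^2}du<\infty$. By (H3), $\int r_j^{-1}|F|e^{-\ell'^2/r_j^2}dy\le M\sqrt\pi$. Therefore
$$\int w_j\,du\le Cr_j^\beta,\qquad\int\sup_yw_j\,dy^\star\le C/r_j .$$

We now integrate each term of $J$ against the constraint. Since $\bar q\,\hat\nu[c_q]=\hat\nu[y^\star\ell']-q\hat\nu[t]$, we have $\int|\hat\nu[t]|\,\delta(\hat\nu[c_q])\,dq\le1$. By (H3), $\int n^{-1}|\gamma_i|\,\delta(\hat\nu[c_q])\,dy_i\le M$. So region $j$ contributes at most $C^nr_j^{\beta(n-d-1)-1}$, with an extra factor $e^{-cnL}$ on $\{m_2\ge L\}$. Sum over $j$ and use $\alpha>1$. ∎

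### A.3 The determinant

Let $\hat\chi$ be the empirical law of the numbers $F(u_i)/r$, and let $\hat\tau=\hat\nu[t]/r$. On $\Omega_L=\{m_2<L,\ r>1/L\}$, both $\hat\chi[|f|^\beta]$ and $\hat\tau$ are bounded.

**Lemma 5.** *Let $q_d\in Q$ and $U_d\in\Omega_L$, with $(\hat\chi,\hat\tau)\to(\chi,\tau)$. Then*
$$\limsup\tfrac1d\log\mathbb E|\det(\mathcal H/r)|\le\kappa_\alpha(\chi,\tau).$$
*If the right side is finite, then for every $\varepsilon>0$,*
$$\tfrac1d\log\mathbb E\big[|\det(\mathcal H/r)|\,;\ |\mathrm i(\mathcal H)/d-\iota_\alpha(\chi,\tau)|>\varepsilon\big]\to-\infty .$$

*Proof.* By (8), $\mathbb E\det(\mathcal H/r)^2\le C^d$. By Cauchy–Schwarz we may discard events of probability $e^{-Kd}$ with $K$ arbitrarily large. This includes $\{\|Y\|^2>K'n\}$ for large $K'$.

We claim that the spectral law of $\mathcal H/r$ leaves a given weak neighborhood of $\mu_\alpha[\chi](\cdot+\tau)$ with superexponentially small probability. Remove the column $b$, remove the projection on $E$, and set to zero the weights of modulus above a large constant. These changes have rank an arbitrarily small fraction of $d$. So we may assume bounded weights and a standard Gaussian matrix $Z$.

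By the Hoffman–Wielandt inequality, a normalized Lipschitz spectral statistic is then $O(1/d)$-Lipschitz in $Z$ on $\{\|Z\|^2\le K'n\}$. Gaussian concentration, applied to a Lipschitz extension, bounds its deviations by $e^{-cd^2}$. Its limit is given by [SB95]. This proves the claim.

On $\{\|Y\|^2\le K'n\}$ the spectral law has bounded $\beta$-th moment, and the integral of $\log|w|$ is upper semicontinuous on such laws. This gives the first bound. If $\kappa_\alpha(\chi,\tau)>-\infty$, the limit law has no atom at $0$, which gives the second. ∎

**Lemma 6.** *Let $\nu\in\mathcal M_q$, and suppose that $Fb_q$ is not a constant multiple of $\ell'$. Let $q_d\to q$, and let $U_d$ have entries in a fixed compact set, with $\hat\nu\to\nu$ and $\hat\nu[c_{q_d}]=0$. Then $\liminf d^{-1}\log\mathbb E|\det\mathcal H|\ge\kappa(\nu)$.*

*Proof.* **A chaos inequality –** Let $\Gamma$ be a symmetric operator on $E$, and let $W$ consist of $m$ independent standard Gaussian columns in $E$. For $P(W)=\det(W^\top\Gamma W/n-\tau\mathrm I_m)$, we claim that
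$$\mathbb E|P|\ge\frac{m!}{(9n)^m}\prod_{j\le m}\sigma_j(\Gamma).\tag{9}$$
A Gaussian polynomial of degree at most $2m$ satisfies $\|P\|_4\le3^m\|P\|_2$ [Jan97, Ch. 5]. By Hölder's inequality, $\|P\|_2\le9^m\|P\|_1$.

Let $P_{\rm top}=\sum_\gamma a_\gamma W^\gamma$ be the part of $P$ of degree $2m$, and let $G$ have i.i.d. standard complex Gaussian entries. The Hermite expansion gives $\mathbb EP^2\ge\sum\gamma!\,a_\gamma^2=\mathbb E|P_{\rm top}(G)|^2$. In an eigenbasis of $\Gamma$, the Cauchy–Binet formula reads
$$P_{\rm top}(G)=n^{-m}\sum_{|T|=m}\Big(\prod_{j\in T}\Gamma_{jj}\Big)\det(G_T)^2,$$
where $G_T$ keeps the rows in $T$. The terms are orthogonal, as one sees by rotating the phase of a row. Finally, $\mathbb E|\det G_T|^4\ge(\mathbb E|\det G_T|^2)^2=(m!)^2$. Keeping the largest term proves (9).

**Application –** Let $D$ be the compression of $\operatorname{diag}(F(u_i))$ to $E$. Its norm is bounded, and its spectral law tends to $\chi_\nu$, which has no atom at $0$. Moreover, $\|Db\|/\sqrt n$ tends to the distance in $L^2(\nu)$ from $Fb_q$ to $\mathbb R\ell'$, which is positive by analyticity. So for small $c$, the span $E_c$ of the eigenvectors of $D$ with eigenvalue of modulus at least $c$ has dimension at least $(1+c)d$. Also the projection of $b$ on $E_c$ has norm at least $c\sqrt n$.

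Let $m=\lfloor\varepsilon d\rfloor$ with $\varepsilon$ small. Write $Y=[Y_0,W]$, where $W$ has $m$ columns, and let $\mathcal H_0$ be the block of $\mathcal H$ belonging to $Y_0$. Its size is $d_0=d-1-m$. Projected on $E_c\cap b^\perp$, the Gaussian columns of $Y_0$ form a tall Gaussian matrix, whose singular values are all of order $\sqrt n$ with high probability. So with probability tending to one,
$$\|Y_0\|\le C\sqrt n,\qquad\sigma_{\min}(DY_0)\ge c_1\sqrt n,$$
with constants independent of $\varepsilon$. Condition on such a $Y_0$.

If $\mathcal H_0$ is invertible, Schur's formula gives $\det\mathcal H=\det\mathcal H_0\cdot P(W)$, with $\tau=\hat\nu[t]$ and
$$\Gamma=D-\tfrac1nDY_0\mathcal H_0^{-1}Y_0^\top D .$$
We have $\Gamma=D$ on $E_c\cap\ker(Y_0^\top D)$, a space of dimension at least $m$. Hence $\sigma_j(\Gamma)\ge c$ for $j\le m$. We also have $\sigma_j(\Gamma)\ge c_1^2\sigma_j(\mathcal H_0^{-1})-\|D\|$. Together these give $\sigma_j(\Gamma)\ge c_2\sigma_j(\mathcal H_0^{-1})$ for $j\le m$. By (9),
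$$\mathbb E_W|\det\mathcal H|\ge(c_3\varepsilon)^m\prod_{j\le d_0-m}\sigma_j(\mathcal H_0).$$
By continuity in the shift $\tau$, this also holds when $\mathcal H_0$ is singular.

The matrix $\mathcal H_0$ is bounded. Its spectral law converges in probability to a shift of $\mu_{\alpha/(1-\varepsilon)}[\chi_\nu]$ with no atom at $0$. The product omits the $m$ smallest singular values, so weak convergence is enough to conclude that
$$\liminf\tfrac1d\log\mathbb E|\det\mathcal H|\ge(1-\varepsilon)\,\kappa_{\alpha/(1-\varepsilon)}(\chi_\nu,\nu[t])-C\varepsilon\log(1/\varepsilon).$$
Let $\varepsilon\to0$ and use Lemma 1. ∎

### A.4 Proof of Theorem 1

**Lemma 7.** *Let $q\in Q$, let $T\subseteq\Omega_L$ be a permutation-invariant Borel set, and suppose $\mathfrak m=\int_T\delta(\hat\nu[c_q])\,d\mu_q^{\otimes n}>0$. There is a mixture $\nu$ of empirical laws of points of $T\cap\{\hat\nu[c_q]=0\}$ such that, uniformly in $q$ and $T$,*
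$$\log\mathfrak m\le-(1-o(1))\,nH(\nu|\mu_q)+o(n).$$

*Proof.* We use van der Corput's estimate [Ste93, Ch. VIII, §2.2]. If a derivative of order $p\ge1$ of $\phi$ is bounded away from zero on the support of a smooth cutoff $\eta$, then $|\int e^{i\xi\phi}\eta|\le C|\xi|^{-1/p}$, uniformly for $\phi$ bounded in $C^{p+1}$.

Each $c_q$ is analytic and nonconstant. By compactness and a partition of unity, the estimate holds for $\phi=c_q$, for some $p$, uniformly in $q\in Q$, with a cutoff $\eta\ge0$ equal to $1$ on $\mathcal D=\{|u|^2\le2L\}$. With $k_0=p+1$, Fourier inversion gives
$$\int_{\mathcal D^{k_0}}\delta\Big(\sum_{i\le k_0}c_q(u_i)-v\Big)\,du\le C .$$
This holds for every $v$, because the corresponding integral with cutoffs is lower semicontinuous in $v$.

At least half of the $u_i$ lie in $\mathcal D$. Let $k=\lceil\sqrt n\rceil$, and let $\mathfrak m'$ be the mass of the part of $T$ where the last $k$ points do. By symmetry, $\mathfrak m\le n^k\mathfrak m'$. Integrate out the last $k_0$ points. The set where they are all critical points of $c_q$ has codimension at least two and can be ignored. We find that $\mathfrak m'<\infty$, and that under the normalized measure the first $n-k_0$ points have density at most $Cn/\mathfrak m'$ with respect to $\mu_q^{\otimes(n-k_0)}$.

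Let $\nu'$ and $\nu''$ be the laws of $u_1$ and $u_n$. Superadditivity of relative entropy gives
$$(n-k)H(\nu'|\mu_q)+(k-k_0)H(\nu''|\mu_q)\le\log(Cn/\mathfrak m').$$
The mean of $\hat\nu$ is $\nu=(1-\frac kn)\nu'+\frac kn\nu''$. By convexity, $(1-k_0/k)\,nH(\nu|\mu_q)\le\log(Cn/\mathfrak m')$. ∎

**Lemma 8.** *Let $q_j\to q\in(-1,1)$. Suppose that $H(\nu_j|\mu_q)$ and $\nu_j[A]$ are bounded, and that $\nu_j[c_q]\to0$. For large $j$, mixing $\nu_j$ with a weight $o(1)$ of one of two fixed compactly supported laws gives $\nu_j'\in\mathcal M_{q_j}$ with $H(\nu_j'|\mu_{q_j})\le H(\nu_j|\mu_q)+o(1)$.*

*Proof.* If $c_q$ had constant sign, Fatou's lemma would give an absolutely continuous limit point carried by the null set $\{c_q=0\}$. So $c_q$ is positive on some closed disc and negative on another. By Cauchy–Schwarz, $\nu_j[c_{q_j}]\to0$, and we cancel this quantity with the uniform law on one of the discs. The entropy bound follows from convexity and the bounded second moments. ∎

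**Upper bound –** Let $\Theta$ be the limsup in Theorem 1, and assume $\Theta>-\infty$. By Lemma 4 we may restrict (7) to some $\Omega_L$. There $|\log r|=O(\log n)$, and $(\hat\chi,\hat\tau)$ ranges in a compact set for the bounded-Lipschitz metric. Cut $\Omega_L$ into $e^{o(d)}$ permutation-invariant cells, on each of which $(\log r,\hat\chi,\hat\tau)$ oscillates by $o(1)$.

Along a subsequence, some $q_d\in Q$ and some cell give an integrand in $q$ of size at least $e^{d(\Theta-o(1))}$. Let $T_d$ be the part of that cell where $\hat\nu[\psi_{q_d}]\in B$. We may assume that $q_d\to q$ and that $(\hat\chi,\hat\tau)\to(\chi,\tau)$ on $T_d$. Let $\nu_d$ be given by Lemma 7. It is compactly supported and lies in $\mathcal M_{q_d}$. Since $B$ is convex, $\nu_d[\psi_{q_d}]\in B$.

Note that $r^{2-d}|\det\mathcal H|=r|\det(\mathcal H/r)|$, and that Lemma 7 gives $\mathfrak m\le e^{o(n)}$. Lemma 5 therefore forces $\kappa_\alpha(\chi,\tau)>-\infty$ and $\iota_\alpha(\chi,\tau)\in\overline I$. The two lemmas also give
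$$\Theta\le\tfrac12(1+\log\alpha+\log\bar q^2)+\kappa_\alpha(\chi,\tau)-(\alpha-o(1))H(\nu_d|\mu_{q_d})+o(1).$$
In particular, the entropies are bounded.

Put $\rho_d=\nu_d[A]^{1/2}$, so that $r/\rho_d\to1$ uniformly on $T_d$. The law of $F/\rho_d$ under $\nu_d$ tends to $\chi$, and $\nu_d[t]/\rho_d\to\tau$. If $\rho_d$ is bounded along a subsequence, then $\chi(\{0\})=0$. Otherwise $\chi=\delta_0$, and $\tau\ne0$ because $\kappa_\alpha(\delta_0,\tau)=\log|\tau|$. In both cases, Lemma 1 and scaling give
$$\kappa(\nu_d)-\log\rho_d\to\kappa_\alpha(\chi,\tau),\qquad\iota(\nu_d)\to\iota_\alpha(\chi,\tau).$$
Hence $\Phi(q_d,\nu_d)\ge\Theta-o(1)$, and $\Theta\le S(Q,B,I^\varepsilon)$ for all $\varepsilon>0$.

**Lower bound –** Let $(q,\nu)$ be admissible for $S(Q,B,I^\circ)$. We make three modifications. By Lemma 1, each keeps the pair admissible and lowers $\Phi$ by an arbitrarily small amount.

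1. Conditioning on a large disc and applying Lemma 8 makes $\nu$ compactly supported.
2. The analytic functions $1,c_q,t$ are linearly independent in $L^2(\nu)$. Multiplying $\nu$ by $1+\varepsilon\phi$, with $\phi$ bounded and orthogonal to $1$ and $c_q$ but not to $t$, ensures $\nu[t]\ne0$.
3. The function $Fb_q$ is a multiple of $\ell'$ for at most one $q$, since distinct $b_q$ are not proportional. By Lemma 8 we move $q$ away from that value.

By the law of large numbers, there are sets $T_d\subseteq(\operatorname{supp}\nu)^n$ with $\nu^{\otimes n}(T_d)\to1$, on which $\hat\nu\to\nu$ and $\hat\nu[\log(d\nu/d\mu_q)]\to H(\nu|\mu_q)$ uniformly. Thus $\mu_q^{\otimes n}(T_d)\ge e^{-nH(\nu|\mu_q)-o(n)}$.

In (7), restrict to $U\in T_d$ and integrate over the overlap first. The constraint fixes it at $q(U)=\hat\nu[y^\star\ell']/\hat\nu[t]=q+o(1)$, with a Jacobian bounded above and below. On $T_d$, the densities of $\mu_{q(U)}^{\otimes n}$ and $\mu_q^{\otimes n}$ differ by a factor $e^{o(n)}$, and $\hat\nu[\psi_{q(U)}]\in B$. Lemma 6 bounds the expected determinant from below. Lemma 5 shows that indices outside $I$ contribute negligibly to it. Hence $\mathbb EN(Q,B,I)\ge e^{d(\Phi(q,\nu)-o(1))}$.

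Together with Lemma 4, this also shows that $S<\infty$. ∎

### A.5 From functional to scalar variational formulas

Given $s$, call a law *regular* if it has a bounded density and a compact support disjoint from $\{1+sF=0\}$. For $f$ continuous off that set, the Gibbs variational principle and truncation give
$$\sup_{\nu\ \text{regular}}\big\{\nu[f]-H(\nu|\mu_q)\big\}=\log\int_{1+sF\ne0}e^f\,d\mu_q .\tag{10}$$

*Proof of Theorem 2.* Let $(q,\nu)$ be admissible. Take $e=\nu[\ell]$, $\iota=\iota(\nu)$, $\mathsf A=\nu[A]$ and $s=s(\nu)$. By (4) and (6), $\nu[\Lambda]\le0$ for all multipliers. The Gibbs inequality and (6) then give $\Phi(q,\nu)\le\Sigma(q,e,\iota)$.

Conversely, fix $(q,e,\iota)\in Q\times B\times I$ and $(\mathsf A,s)$ such that the infimum $\mathcal J$ in (1) is not $-\infty$. Write $\Lambda=\lambda\cdot\mathbf f$, with $\mathbf f$ valued in $\mathbb R^7$. Let $v(x)$ be the supremum of $\nu[\operatorname{Re}L_s]-H(\nu|\mu_q)$ over regular $\nu$ with $\nu[\mathbf f]=x$, where equality is replaced by $\le$ in the coordinate of $\lambda_h$.

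The function $v$ is concave. By (10), $\sup_x\{v(x)-\lambda\cdot x\}$ is the logarithm of the integral in (1) when $\lambda_h\ge0$, and it is $+\infty$ otherwise. It is finite when $\lambda_A$ is large and the other multipliers vanish. By the Fenchel–Moreau theorem, $\mathcal J$ is the upper semicontinuous envelope of $v$ at $0$. So there are regular laws $\nu_j$ that satisfy the constraints up to $o(1)$, with
$$\nu_j[\operatorname{Re}L_s]-H(\nu_j|\mu_q)\to\mathcal J .$$

Since $\nu_j[A]$ is bounded, $\nu_j[\operatorname{Re}L_s]\le C(1+\nu_j[|u|^2])^{1/2}\le C(1+H(\nu_j|\mu_q))^{1/2}$. The entropies are therefore bounded. Pass to a subsequence with $\nu_j\to\nu$ and $\nu_j[t]\to\tau$. The bound on $\nu_j[|h_s|^2]$ makes $h_s$ and $\log(1+sF)$ uniformly integrable along the sequence. So $s$ solves (4) for $(\chi_\nu,\tau)$, and (5) gives $\iota_\alpha(\chi_\nu,\tau)=\iota$.

Apply Lemma 8 with $q_j=q$. By Lemma 1 and (5), the resulting laws satisfy $\nu_j'[\ell]\to e$ and $\iota(\nu_j')\to\iota$, and $\liminf\Phi(q,\nu_j')$ is at least the expression in braces in (1). Since $B$ and $I$ are open, these laws are eventually admissible. The same proof without the index constraint gives the statement on $\Sigma_{\rm tot}$. ∎

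### A.6 Saddles of sub-extensive index

By scaling and the moment bound of Appendix A.1,
$$\Phi(q,\nu)\le C_L-\alpha H(\nu|\mu_q)\qquad\text{whenever }\nu[|u|^2]<L\text{ and }\nu[A]>L^{-2}.\tag{11}$$

*Proof of Proposition 3.* (a) The first inequality is immediate. For the second, assume $\Sigma_{\rm fin}>-\infty$. Apply Lemma 4, and Theorem 1 with $\psi=(\ell,|u|^2,A)$. We obtain pairs $(q_j,\nu_j)$ as in (11), with $q_j\in Q$, $\nu_j[\ell]\in B$, $\iota(\nu_j)\to0$ and $\liminf\Phi(q_j,\nu_j)\ge\Sigma_{\rm fin}$. Their entropies are bounded. Let $(q,\nu)$ be a limit point.

The functions $\ell,A,t,c_q$ are $o(|u|^2)$, so their integrals converge. Lemma 1 and lower semicontinuity of $H$ give $\iota(\nu)=0$ and $\Phi(q,\nu)\ge\Sigma_{\rm fin}$.

(b) Here $F=-y^{\star2}$ and $\ell=\frac12(y^{\star2}/\alpha+t)$. Suppose $\iota(\nu)=0$. The Stieltjes transform is positive to the left of $\nu[t]$, so $s=s(\nu)>0$. By (4) and (6), $1+sF>0$ almost surely, that is, $y^{\star2}<1/s$. Then (4) gives
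$$\nu[t]=-\frac1{\alpha s}+\nu\Big[\frac F{1+sF}\Big]\le-\frac{\nu[y^{\star2}]}\alpha .$$
So $\nu[\ell]\le0$, and $S(\overline Q,\overline B,\{0\})=-\infty$.

On the other hand, $\hat R(\theta)=\frac1{2\alpha n}\sum_iy_i^{\star2}+\frac12\theta^\top\mathsf M\theta$, with $\mathsf M=-\frac1n\sum_iy_i^{\star2}x_ix_i^\top$. With probability at least $e^{-Cn}$,
$$y_1^{\star2}\ge13\alpha n,\qquad\max_{i\ge2}|y_i^\star|\le1,\qquad\Big\|\frac1n\sum_{i\ge2}x_ix_i^\top\Big\|\le10 .$$
On this event, the second and third lowest eigenvalues of $\mathsf M$ are at least $-10$, by interlacing. Their eigenvectors are critical points of index at most $2$ and energy at least $3/2$. They are orthogonal, so one of them has $q^2\le1/2$. Hence $\Sigma_{\rm fin}(Q,B)>-\infty$. ∎

## B The phase retrieval landscape: proof of Theorem 4

With $\zeta=1/(a+y^{\star2})$, the derivatives of $\ell_a$ are
$$\ell'=4y(\zeta y^2+a\zeta-1),\qquad F=12\zeta y^2+4a\zeta-4 .$$
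In B.1–B.4 we assume $\Sigma_*:=\Sigma_{\rm tot}(Q)>0$. By Theorem 1 with $\psi=0$, $\Sigma_*$ is the supremum of $\Phi(q,\nu)$ over $q\in Q$ and $\nu\in\mathcal M_q$.

### B.1 Reduction to an optimizer with Gaussian teacher labels

Take $L$ from Lemma 4 with $K=1$. Let $N_j$ count the critical points with overlap in $Q$ and $U\in\Omega_L$, for which the first $j$ empirical moments of $y^\star$ differ from the Gaussian ones by less than $1/j$. By the law of large numbers and Lemma 4, $N(Q)=N_j$ with probability tending to one.

If some $N_j$ has annealed complexity below $\Sigma_*$, Markov's inequality gives the first claim of (a). The second follows, because $\mathbb EN(Q)\le C^d$ makes $d^{-1}\log(1+N(Q))$ uniformly integrable. We therefore assume the contrary and derive a contradiction.

Theorem 1 and (11) then provide $q_j\in Q$ and $\nu_j\in\mathcal M_{q_j}$, with bounded entropy and $\Phi(q_j,\nu_j)\to\Sigma_*$, such that all moments of $y^\star$ converge to the Gaussian ones. We may assume that $q_j\to q$ and $\nu_j\to\nu$.

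**The sequence $\nu_j[A]$ is bounded –** Suppose that $\rho_j^2=\nu_j[A]\to\infty$ and $\nu_j[t]/\rho_j\to\tau$ along a subsequence. The variable $\xi=(y-q_jy^\star)/\bar q_j$ is standard normal under $\mu_{q_j}$, and $\nu_j[c_{q_j}]=0$ gives $\nu_j[\xi\ell']=\bar q_j\nu_j[t]$. Since $\ell'/\rho_j\to0$ on compact sets, Cauchy–Schwarz yields
$$\bar q^2\tau^2\le\liminf\nu_j[\xi^2\mathbf 1_{|u|>R}]\qquad\text{for every }R.$$
Apply the Gibbs inequality to $\eta\,\xi^2\mathbf 1_{|u|>R}$ with $\eta<1/2$, and let $R\to\infty$ and then $\eta\to1/2$. This gives $\liminf H(\nu_j|\mu_{q_j})\ge\bar q^2\tau^2/2$. By Lemma 1, $\limsup(\kappa(\nu_j)-\log\rho_j)\le\log|\tau|$. With $x=\alpha\bar q^2\tau^2$ we get $\Sigma_*\le\frac12(1+\log x-x)\le0$, which is false.

**Passing to the limit –** We have $|y|^3\le(a+y^{\star2})|\ell'|+8|y^\star|^3$, so $\nu_j[|u|^3]$ is bounded. By Cauchy–Schwarz, $t$ and $c_q$ are uniformly integrable along the sequence. Hence $\nu\in\mathcal M_q$. Lemma 1 and the lower semicontinuity of $H$ and $\nu[A]$ give $\Phi(q,\nu)\ge\Sigma_*$. By Lemmas 8 and 1, $\Phi(q,\cdot)\le\Sigma_*$ on $\mathcal M_q$, even if $q$ is an endpoint of $Q$.

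So $\nu$ maximizes $\Phi(q,\cdot)$ on $\mathcal M_q$, its value is positive, and its $y^\star$-marginal is $\mathcal N(0,1)$.

### B.2 The form of the optimizer

Let $s=s(\nu)$, $\lambda=1/(2\alpha\nu[A])$ and $f_0=\operatorname{Re}L_s-\lambda A$. For a regular $\nu'\in\mathcal M_q$, put $\nu_\varepsilon=(1-\varepsilon)\nu+\varepsilon\nu'$. Let $s_{\varepsilon,\eta}$ be the value of $s(z)$ for $\chi_{\nu_\varepsilon}$ at $z=\nu_\varepsilon[t]+i\eta$.

For $\eta>0$, the strict inequality in (2) and the implicit function theorem make $s_{\varepsilon,\eta}$ differentiable in $\varepsilon$. By stationarity in $s$,
$$\partial_\varepsilon\int\log|w-\nu_\varepsilon[t]-i\eta|\,d\mu_\alpha[\chi_{\nu_\varepsilon}]=\alpha(\nu'-\nu)[\operatorname{Re}L_{s_{\varepsilon,\eta}}].$$
The contribution of $\nu'$ to the equation in (2) is $O(\sqrt\varepsilon)$, by Cauchy–Schwarz. So the proof of Lemma 2 shows that, as $(\varepsilon,\eta)\to0$, $s_{\varepsilon,\eta}\to s$ and the right side tends to $\alpha(\nu'-\nu)[\operatorname{Re}L_s]$. This is therefore the right derivative of $\kappa(\nu_\varepsilon)$ at $0$. Maximality of $\nu$ and convexity of $H$ now give
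$$\nu'[f_0]-H(\nu'|\mu_q)\le\nu[f_0]-H(\nu|\mu_q).$$

Consider the supremum of the left side over regular laws with $\nu'[c_q]=x$. It is a concave function of $x$, finite at $0$. It is not $-\infty$ near $0$, since $c_q$ takes both signs. Let $\lambda_c$ be a supergradient at $0$. By (10),
$$\log\mu_q[e^{f_0-\lambda_cc_q}]\le\nu[f_0-\lambda_cc_q]-H(\nu|\mu_q).$$
This is the equality case of the Gibbs inequality, so $\nu\propto e^{f_0-\lambda_cc_q}\mu_q$.

Introduce the quadratic form
$$V(y,v,y^\star)=\frac{(y-qy^\star)^2}{2\bar q^2}+\lambda v^2+\operatorname{Re}(s)\,yv+\frac{\lambda_c}{\bar q}(y^\star-qy)v .$$
The $y^\star$-marginal of $\nu$ is Gaussian, so
$$\mathsf Z=\int_{\mathbb R}|1+sF|\,e^{-V(y,\ell',y^\star)}\,dy\quad\text{does not depend on }y^\star.\tag{12}$$

Substitute $y=\zeta^{-1/3}x$, so that $\ell'=4x^3+4(a\zeta-1)\zeta^{-1/3}x$. Let $\mathcal E(x,\zeta)$ be the even part in $x$ of $e^{-V}$. It is also even in $y^\star$, so it depends on $y^\star$ only through $y^{\star2}=1/\zeta-a$. It thus extends holomorphically to the Riemann surface of $\log\zeta$, with $|\mathcal E|\le Ce^{-cx^6}$ locally uniformly. Moreover, $\mathcal E(0,\zeta)\ne0$.

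### B.3 The case $\operatorname{Im}s>0$

Let $\zeta_0=(1-1/(4s))/a$, which has positive imaginary part, and let $\xi=\zeta+3\zeta^{1/3}x^2/a$. For positive $\zeta$,
$$|1+sF|=4a|s|\sqrt{(\xi-\zeta_0)(\xi-\bar\zeta_0)} .$$
The sector $\{|\arg\zeta|<\arg\zeta_0\}$ is simply connected and avoids $\zeta_0$ and $\bar\zeta_0$. It contains $\xi$ whenever it contains $\zeta$. So $\mathsf Z$ extends holomorphically to this sector, and is constant there by (12).

Take $\zeta=\zeta_0e^{-i\eta}$ with $\eta\downarrow0$, and put $\varpi=a(\zeta-\zeta_0)/(3\zeta^{1/3})$. Then $\varpi\to0$, and $\arg\varpi\to\frac23\arg\zeta_0-\frac\pi2\in(-\frac\pi2,\frac\pi6)$. The factor $\xi-\bar\zeta_0$ stays in the upper half-plane, away from zero. Hence
$$\mathsf Z=\int_{\mathbb R}\sqrt{x^2+\varpi}\;G(x,\zeta)\,dx,$$
where $G$ is holomorphic in $\zeta$ near $\zeta_0$, smooth and rapidly decaying in $x$, and $G(0,\zeta_0)\ne0$. Differentiating gives
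$$\frac{d\mathsf Z}{d\zeta}=\frac12\,\varpi'(\zeta_0)\,G(0,\zeta_0)\log\frac1{|\varpi|}+O(1).$$
This is unbounded, which contradicts the constancy of $\mathsf Z$.

### B.4 The case of real $s$

The density of $\nu$ is $|1+sF|$ times a positive continuous function, and $\nu[h_s^2]<\infty$. The function $1/|1+sF|$ is not integrable across a change of sign, and $F(0,0)=0$. So $1+sF\ge0$ everywhere, and the absolute value in (12) can be dropped.

**Rotating the contour –** Now $\mathsf Z$ is holomorphic, hence constant, on the whole Riemann surface of $\log\zeta$. After one turn around the origin, the line of integration in $y$ becomes $e^{-2\pi i/3}\mathbb R$. On this sheet let $\zeta\to+\infty$. Put
$$\vartheta=a-1/\zeta,\qquad y^\star=i\sqrt\vartheta,\qquad y=y^\star w,\qquad K=4(a\zeta-1),\qquad p(w)=Kw(1-w^2).$$
Then $\ell'=y^\star p(w)$ and $F=p'(w)$. By homogeneity of $V$, the integral
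$$\int e^{\vartheta V(w,p(w),1)}\,\big(dw+s\,dp(w)\big)\tag{13}$$
over $e^{-i\pi/6}\mathbb R$ stays bounded as $K\to\infty$.

Deform this line into the segment $[-1,1]$ together with the two half-branches of the hyperbola $(\operatorname{Re}w)^2=1+3(\operatorname{Im}w)^2$ that are asymptotic to it. On these half-branches, $p$ is purely imaginary, starts at $0$, and satisfies $|p'|\ge2K$. Hence $|w|\le1+|p|/(2K)$, and $\operatorname{Re}V\le C-\lambda|p|^2/2$ for large $K$. Their contribution is bounded. So (13) over $[-1,1]$ is bounded as well.

**Green's formula –** A direct computation gives $(\partial_v-s\partial_w)V(w,v,1)=k_1v+k_2(1-qw)$, where
$$k_1=2\lambda-s^2+\frac{sq\lambda_c}{\bar q},\qquad k_2=\frac{\lambda_c}{\bar q}+\frac{sq}{\bar q^2}.$$
Let $V_{\rm o}=\lambda_cv/\bar q-qw/\bar q^2$ and $V_{\rm e}$ be the odd and even parts of $V(w,v,1)$ in $(w,v)$. Apply Green's formula between the graph of $p$ and the axis $v=0$, and fold $w<0$ onto $w>0$. We find that
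$$\int_0^1dw\int_0^{p(w)}e^{\vartheta V_{\rm e}}\cosh(\vartheta V_{\rm o})\,\big[k_1v+k_2\big(\tanh(\vartheta V_{\rm o})-qw\big)\big]\,dv\tag{14}$$
is bounded as $K\to\infty$.

Suppose $(k_1,k_2)\ne(0,0)$. Then for $v$ above a constant, the bracket has a fixed sign and modulus at least $cw$:

- If $k_1\ne0$, the first term dominates.
- If $k_1=0$ and $\lambda_c\ne0$, the hyperbolic tangent tends to $\pm1$, while $|qw|\le|q|<1$.
- If $k_1=\lambda_c=0$, then $q\ne0$, and the bracket equals $-k_2\big(\tanh(\vartheta qw/\bar q^2)+qw\big)$.

Since $V_{\rm e}\to+\infty$ with $v$, the integral (14) would diverge. So $k_1=k_2=0$.

**Conclusion –** These two equations say that $2\lambda\bar q^2=s^2$ and $V=(y+sv-qy^\star)^2/(2\bar q^2)$. The increasing change of variable $y\mapsto y+s\ell'$ then gives $\mu_q[e^{f_0-\lambda_cc_q}]=1$. Hence $\nu[\operatorname{Re}L_s]-H(\nu|\mu_q)=\lambda\nu[A]=1/(2\alpha)$. By (6),
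$$\Phi(q,\nu)=\tfrac12\log(2\lambda\bar q^2/s^2)=0 .$$
This contradicts $\Phi(q,\nu)>0$, and proves (a).

### B.5 Positivity at the equator

For (b), it suffices to find $\nu\in\mathcal M_0$ with $\Phi(0,\nu)>0$. Take $s<0$ close to $0$, and $R=|s|^{-1/4}$. For $|x|\le R$, consider the equation
$$x=y+s\ell'=\big(1+4|s|(1-a\zeta)\big)y-4|s|\zeta y^3 .$$
It has a central root with $|y|\le2|x|$, at which $|h_s|\le C|s|^{1/2}$ and $|st|\le C|s|(1+x^4)$. For $|y^\star|\le1$ it also has a positive root $y\sim(4|s|\zeta)^{-1/2}$, at which $1+sF\to-2$ and $-st=y(y-x)\asymp1/|s|$.

Draw $y^\star$ and $x$ as independent standard normal variables, with $x$ conditioned on $|x|\le R$. Let $P_R$ be the probability of that event. Let $y$ be the large root with probability $\varepsilon\mathbf 1_{|y^\star|\le1}$, and the central root otherwise. Let $\nu$ be the law of $(y,y^\star)$. By symmetry in $y^\star$, $\nu[c_0]=0$.

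The quantity $\alpha\nu[h_s-st]$ is affine in $\varepsilon$. It is $o(1)$ at $\varepsilon=0$ and has a positive slope of order $1/|s|$. Choose $\varepsilon\asymp|s|$ so that it equals $1$. Since $\nu[h_s^2]=o(1)$, the system (4) holds, and $s=s(\nu)$.

Let $\mathsf h$ be the mean entropy of the choice of root, so that $\mathsf h\ge c|s|$. Changing variables from $x$ to $y$ gives
$$H(\nu|\mu_0)=\nu[\operatorname{Re}L_s]-\tfrac12s^2\nu[A]-\mathsf h-\log P_R .$$
With $m=\alpha s^2\nu[A]$, formula (6) becomes
$$\Phi(0,\nu)=\tfrac12(m-1-\log m)+\alpha(\mathsf h+\log P_R)\ \ge\ c|s|-Ce^{-R^2/2}.$$
This is positive when $|s|$ is small enough. ∎
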